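# Cubic regularization for nonconvex optimization over a convex set: keeping the evaluation bound with $O(n/\epsilon)$ projections

Claude

*Autonomous unpublished manuscript*

The cubic regularization method of Cartis, Gould and Toint (2012) brings a first-order criticality measure $\chi$ below $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations, but this count leaves out all work on the convex constraints. A variant is presented for which that work is also bounded. Suppose that the objective is bounded below, that its Hessian is Lipschitz continuous along the steps, and that the model Hessians are accurate and have a known norm bound. For $\epsilon\log n\leqslant1$ and any nonempty closed convex subset of $\Re^n$, the variant reaches $\chi\leqslant\epsilon$ with $O(\epsilon^{-3/2})$ evaluations, $O(n\epsilon^{-1})$ projections and $O(n^3\epsilon^{-3/2}+n^5\epsilon^{-1})$ real arithmetic operations. The best published projection count is $O(\epsilon^{-2})$, which is dimension-free and holds for a stronger measure. The new exponent is optimal: no method using polynomially many evaluations can guarantee $\mathrm{poly}(n)\,\epsilon^{-a}$ projections with $a<1$.

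*Keywords*: nonconvex optimization; convex constraints; cubic regularization; projection complexity; lower bounds.

## 1. Introduction

Cubic regularization finds an approximate first-order critical point of a function with Lipschitz continuous Hessian in $O(\epsilon^{-3/2})$ evaluations (Nesterov & Polyak, 2006; Cartis *et al.*, 2011), and no dimension-free bound of smaller order exists (Carmon *et al.*, 2020). Cartis *et al.* (2012, Theorem 4.7) obtained the same order under convex constraints, using the criticality measure $\chi$ of Conn *et al.* (1993). They assume that the iterates are bounded and that each constrained model is minimized accurately along a bounded number of descent segments. Later analyses, such as Cartis *et al.* (2020), weaken these requirements but still regard the constraints as free of charge.

Two recent papers examine the omitted cost. Hamaguchi *et al.* (2026) combine $O(\epsilon^{-3/2})$ evaluations with $O(\epsilon^{-2})$ projections. They measure criticality by the distance from the negative gradient to the normal cone, which is at least $\chi$. For that measure they prove both counts optimal among deterministic methods when the dimension is unrestricted. Kontogiannis *et al.* (2026) show that the step required by Cartis *et al.* (2012) is CLS-hard to compute. They obtain polynomial-time iterations, with second-order guarantees, on polyhedra when the Hessian has at most one significantly negative eigenvalue. Interior-point methods also achieve the order $\epsilon^{-3/2}$ with tractable steps (Haeser *et al.*, 2019; Dvurechensky & Staudigl, 2024), but they need an explicit barrier for the feasible set.

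In this paper the feasible set is known only through its projector. We recover the evaluation bound of Cartis *et al.* (2012), for their measure and under their smoothness and Hessian-accuracy assumptions, while using only $O(n\epsilon^{-1})$ projections when $\epsilon\log n\leqslant1$. Their assumptions on the iterates and on the subproblem solver are not needed, although a bound on the model Hessians must be supplied. The projection count improves on $O(\epsilon^{-2})$ when $n\ll\epsilon^{-1}$, and it is of lower order than the evaluation bound when $n\ll\epsilon^{-1/2}$. Every step consists of finite linear algebra, whatever the inertia of the Hessian. We also prove that the exponent of $\epsilon$ cannot be improved by a method using polynomially many evaluations, even at the price of any polynomial factor in $n$.

The method stores the points returned by the projector and builds from them a substitute for a barrier. Several ingredients are borrowed. Optimizing over stored feasible points is the idea of simplicial decomposition (von Hohenbalken, 1977). Counting potential decreases of size $\epsilon/n$ goes back to Ye (1998) for quadratic programming, and crediting each oracle call to a determinant is familiar from Vaidya (1996). Our normalization of that determinant is an approximate form of the one of Lewis (1978), whose weights were used for barriers by Lee & Sidford (2019). The choice between regularized Newton and negative-curvature steps is as in Royer & Wright (2018). The new ingredient is an update that turns a projection into a fixed decrease of the potential while hardly moving the iterate, so that the curvature of the objective does not limit the gain.

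Section 2 states the algorithm and Section 3 analyses a single iteration. Section 4 contains the upper and lower complexity bounds, and Section 5 lists what remains open.

## 2. The new algorithm

The problem is

$$\min_{x\in\mathcal F}f(x),\tag{2.1}$$

where $\mathcal F\subseteq\Re^n$ is closed and convex with orthogonal projector $P_{\mathcal F}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $x\in\mathcal F$, let

$$\chi(x;g)\stackrel{\rm def}{=}\max_{v\in\mathcal F,\ \|v-x\|\leqslant1}\langle g,x-v\rangle\quad\text{and}\quad\chi(x)\stackrel{\rm def}{=}\chi(x;\nabla f(x)).\tag{2.2}$$

Given $\epsilon\in(0,1]$, we seek $x\in\mathcal F$ with $\chi(x)\leqslant\epsilon$.

At an iterate $x_k$, let $g_k=\nabla f(x_k)$, let $B_k$ be a symmetric approximation of the Hessian $H(x_k)$ with $\|B_k\|\leqslant\kappa_{\rm B}$, and let $\sigma_k>0$. We set

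$$\nu=n+1,\quad\mu=\frac{\epsilon}{12\nu},\quad r_k=\sqrt{\frac{\epsilon}{6\sigma_k}},\quad\tau_k=\min\left[r_k,\sqrt{\frac{\mu}{\kappa_{\rm B}+2\sigma_kr_k}}\right].\tag{2.3}$$

Steps are judged with the cubic model $m_k$ and computed with a quadratic $q_k$ that majorizes it near $x_k$:

$$\begin{aligned}m_k(x_k+s)&=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle+\tfrac13\sigma_k\|s\|^3,\\ q_k(x_k+s)&=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle+\sigma_kr_k\|s\|^2.\end{aligned}\tag{2.4}$$

The projector is used in only one way. A *probe* at $(x,g)$ computes $\hat u=P_{\mathcal F}[x-g/\epsilon]$. It *certifies* if $\langle g,x-\hat u\rangle\leqslant\epsilon/4$, and otherwise it returns

$$u=x+\frac{\hat u-x}{\max[1,\|\hat u-x\|]}.$$

The information gathered about $\mathcal F$ is stored in a *frame*. A frame of thickness $\tau$ is a finite list of *atoms* $(\lambda_i,v_i,o_i,z_i)\in\Re\times\mathcal F\times\Re^n\times\Re^\nu$ with

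$$\lambda_i\geqslant0,\qquad\sum_i\lambda_i=1,\qquad\|o_i\|\leqslant\tau,\qquad\|z_i\|\leqslant1,$$

for which the $\nu\times\nu$ matrix

$$X=\sum_i\lambda_ia_iz_i^{\rm T},\quad\text{where }a_i=\begin{pmatrix}v_i+o_i\\1\end{pmatrix},$$

is nonsingular. The offsets $o_i$ make this possible even if $\mathcal F$ has no interior. With a frame we associate

$$\bar x=\sum_i\lambda_iv_i,\qquad V=\sum_i\lambda_iv_iz_i^{\rm T},\qquad\mathcal Z=\Big\{\xi\in\Re^\nu:\sum_i\lambda_i\langle z_i,\xi\rangle=0\Big\},$$

$$\Phi=\log|\det X|,\qquad p_i=X^{-1}a_i,\qquad c=\sum_i\lambda_i\langle p_i,z_i\rangle z_i,\qquad\omega=\sum_i\lambda_i\|p_i\|-\nu.$$

We call $\bar x$ the *centre*, and we say that the frame is *balanced* if $\omega\leqslant1$. Note that $\xi\in\mathcal Z$ exactly when the last entry of $X\xi$ is zero.

A *state* is a frame together with a vector $\xi\in\mathcal Z$ such that $\|\xi\|\leqslant1/16$, and $\xi=0$ unless the frame is balanced. Its *position* and *credit* are

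$$x=\bar x+V\xi=\sum_i\lambda_i(1+\langle z_i,\xi\rangle)v_i\quad\text{and}\quad\Theta=\Phi+\langle c,\xi\rangle-32\|\xi\|^2.\tag{2.5}$$

The position is a convex combination of the $v_i$ and is therefore feasible. Iteration $k$ decreases the potential

$$\Psi_k\stackrel{\rm def}{=}q_k(x)-\mu\Theta.$$

The *initial state at $x$* has $\xi=0$ and $\nu$ atoms with $\lambda_i=1/\nu$ and $v_i=x$. The $z_i$ are the coordinate vectors of $\Re^\nu$, the offsets $o_1,\ldots,o_n$ are $\tau$ times the coordinate vectors of $\Re^n$, and $o_\nu=0$. Its credit is $n\log\tau-\nu\log\nu$.

A frame is modified by three *operations*, each of which then resets $\xi$ to zero.

* **Balancing** replaces every $z_i$ by $z_i+(p_i/\|p_i\|-z_i)/(16\omega)$.
* **Recentring** replaces every $\lambda_i$ by $\lambda_i(1+\langle z_i,\xi\rangle)$.
* **Extension** by $u\in\mathcal F$ computes
$$p=X^{-1}\begin{pmatrix}u\\1\end{pmatrix},\qquad y=p-\sum_i\lambda_ip_i,\qquad t=\frac{h}{\|p\|+\nu+1},\qquad h=\frac1{400}.\tag{2.6}$$
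It replaces every $\lambda_i$ by $\lambda_i(1-t+\langle z_i,\xi-ty\rangle)$ and appends the atom $(t,u,0,p/\|p\|)$.

The quantities $X$, $\bar x$ and $\sum_i\lambda_i$ amount to $\nu(\nu+1)$ linear functions of the weights. Whenever an extension brings the number of atoms to $2\nu(\nu+1)$, we use Carathéodory's reduction to keep at most half of them without changing these quantities. The position and the credit are unaffected.

---

**Algorithm 2.1. Adaptive Regularization with Cubics on Frames (FARC).**

**Step 0. Initialization.** Given $x_0\in\mathcal F$, $\sigma_0>0$, $\kappa_{\rm B}$ and $\epsilon$, take the initial state at $x_0$ with thickness $\tau_0$. Set $k=0$.

**Step 1. Step calculation.** Set $j_k=0$. Below, $x$ is the position of the current state.

* **Step 1.1.** If $\|x-x_k\|\geqslant r_k$ or $j_k\geqslant800\nu r_k$, go to Step 2.
* **Step 1.2.** If $\omega>1$, apply balancing and go to Step 1.5.
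* **Step 1.3.** Regard $\Psi_k$ as a quadratic function of $\xi\in\mathcal Z$. If it is strictly convex, move $\xi$ straight towards its minimizer. Otherwise move $\xi$ along a ray of nonpositive slope and nonpositive curvature. Stop as soon as $\|x-x_k\|=r_k$, or $\|\xi\|=1/16$, or the minimizer is reached. If $\|x-x_k\|=r_k$, go to Step 2.
* **Step 1.4.** If $\|\xi\|=1/16$, recentre. Otherwise probe at $(x,\nabla q_k(x))$: go to Step 3 if the probe certifies, and extend by the returned point if it does not.
* **Step 1.5.** Increase $j_k$ by one and go to Step 1.1.

**Step 2. Acceptance test.** Set $x_k^+=x$. If $f(x_k^+)\leqslant m_k(x_k^+)$, the iteration is *successful*: keep the state, set $x_{k+1}=x_k^+$ and $\sigma_{k+1}=\sigma_k$, increase $k$ and go to Step 1. Otherwise go to Step 4.

**Step 3. Termination test.** Set $x_k^+=x$. If $\|\nabla f(x_k^+)-\nabla q_k(x_k^+)\|\leqslant\epsilon/2$, return $x_k^+$.

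**Step 4. Restart.** Set $x_{k+1}=x_k$ and $\sigma_{k+1}=4\sigma_k$. Take the initial state at $x_{k+1}$ with thickness $\tau_{k+1}$, increase $k$ and go to Step 1.

---

We write $s_k=x_k^+-x_k$. From now on, $j_k$ denotes the final value of the counter, which is the number of operations in iteration $k$.

## 3. Progress towards first-order critical points

Let $\mathcal F_0$ be the closed convex hull of $x_0$ and the trial points $x_k^+$. We use the following assumptions.

AS1. The set $\mathcal F$ is nonempty, closed and convex.

AS2. The function $f$ is twice continuously differentiable on an open set containing $\mathcal F_0$.

AS3. We have $f\geqslant f_{\rm low}$ on $\mathcal F_0$.

AS4. A constant $\kappa_{\rm B}\geqslant1$ with $\|B_k\|\leqslant\kappa_{\rm B}$ for all $k$ is known.

AS5. For all $k$, $\|[B_k-H(x_k)]s_k\|\leqslant\kappa_{\rm BH}\|s_k\|^2$.

AS6. For all $k$ and all $v\in[x_k,x_k^+]$, $\|[H(v)-H(x_k)]s_k\|\leqslant\kappa_{\rm LH}\|s_k\|^2$.

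Apart from the knowledge of $\kappa_{\rm B}$, these are all hypotheses of Cartis *et al.* (2012, Theorem 4.7). A crude value of $\kappa_{\rm B}$ suffices, since it enters our bounds only through a logarithm. The constant $\kappa\stackrel{\rm def}{=}\kappa_{\rm BH}+\kappa_{\rm LH}$ need not be known.

We begin with the information that a single projection provides.

LEMMA 3.1 Suppose that AS1 holds and $x\in\mathcal F$. If the probe at $(x,g)$ certifies, then $\chi(x;g)\leqslant\epsilon/2$. Otherwise $u\in\mathcal F$, $\|u-x\|\leqslant1$ and $\langle g,x-u\rangle\geqslant\epsilon/4=3\nu\mu$.

*Proof.* For every $v\in\mathcal F$, the optimality condition for the projection gives

$$\langle g,\hat u-v\rangle\leqslant\epsilon\langle\hat u-x,v-\hat u\rangle\leqslant\tfrac14\epsilon\|v-x\|^2.$$

Hence $\chi(x;g)\leqslant\langle g,x-\hat u\rangle+\epsilon/4$, which proves the first claim. The second is immediate if $\|\hat u-x\|\leqslant1$. If not, the first inequality above with $v=x$ gives $\langle g,x-\hat u\rangle\geqslant\epsilon\|\hat u-x\|^2$, and so $\langle g,x-u\rangle\geqslant\epsilon$. □

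The next lemma shows how $\Phi$ responds to a change of frame.

LEMMA 3.2 (i) Balancing a frame with $\omega>1$ gives a frame with the same centre and with $\Phi^+\geqslant\Phi+1/32$.

(ii) Consider a balanced frame, a point $u\in\mathcal F$ and the vector $p$ of (2.6). Let $\zeta\in\mathcal Z$ and $t\geqslant0$ satisfy

$$\beta\stackrel{\rm def}{=}4\|\zeta\|+t(\sqrt\nu+\|p\|)\leqslant\tfrac12.$$

Replacing $\lambda_i$ by $\lambda_i(1-t+\langle z_i,\zeta\rangle)$ and appending $(t,u,0,p/\|p\|)$ gives a frame with centre $\bar x+V\zeta+t(u-\bar x)$ and

$$\Phi^+\geqslant\Phi+\langle c,\zeta\rangle+t(\|p\|-\nu)-\beta^2.\tag{3.1}$$

*Proof.* If $\|M\|_F\leqslant1/2$, then $I+M$ is nonsingular. The logarithmic series and the bound $|\operatorname{tr}M^l|\leqslant\|M\|_F^l$ for $l\geqslant2$ then give

$$\log|\det(I+M)|\geqslant\operatorname{tr}M-\|M\|_F^2.\tag{3.2}$$

Put $w_i=\lambda_i\|p_i\|$ and $e_i=p_i/\|p_i\|$, and let $E$ and $Z$ have columns $\sqrt{w_i}\,e_i$ and $\sqrt{w_i}\,z_i$. Then $EZ^{\rm T}=X^{-1}X=I$. Taking traces gives $\sum_iw_i\langle e_i,z_i\rangle=\nu$, so that

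$$\|E-Z\|_F^2\leqslant\sum_iw_i(2-2\langle e_i,z_i\rangle)=2\omega.$$

Since $EE^{\rm T}+ZZ^{\rm T}=2I+(E-Z)(E-Z)^{\rm T}$, it follows that

$$\max[\|E\|^2,\|Z\|^2]\leqslant2+2\omega.\tag{3.3}$$

(i) The new $z_i$ is a convex combination of $z_i$ and $e_i$, so its norm is at most one. We have $X^{-1}X^+=I+M$ with $M=E(E-Z)^{\rm T}/(16\omega)$. Thus

$$\operatorname{tr}M=\frac1{16}\quad\text{and}\quad\|M\|_F^2\leqslant\frac{(2+2\omega)2\omega}{256\omega^2}\leqslant\frac1{32},$$

and (3.2) applies.

(ii) The new weights are nonnegative because $t+\|\zeta\|\leqslant\beta$, and they sum to one because $\zeta\in\mathcal Z$. The formula for the centre follows from the definitions. With $D=\operatorname{diag}(\langle z_i,\zeta\rangle)$, we have $X^{-1}X^+=I+M$, where

$$M=-tI+EDZ^{\rm T}+t\,\frac{pp^{\rm T}}{\|p\|}\quad\text{and}\quad\operatorname{tr}M=\langle c,\zeta\rangle+t(\|p\|-\nu).$$

By (3.3), both $\|E\|$ and $\|Z\|$ are at most $2$. Hence

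$$\|EDZ^{\rm T}\|_F^2\leqslant4\sum_iw_i\langle z_i,\zeta\rangle^2=4\|Z^{\rm T}\zeta\|^2\leqslant16\|\zeta\|^2.$$

Therefore $\|M\|_F\leqslant\beta$, and (3.2) gives (3.1). □

We can now prove the central estimate, namely that every operation lowers the potential by a fixed multiple of $\mu$.

LEMMA 3.3 Suppose that AS1 and AS4 hold. Every operation in iteration $k$ produces a state, decreases $\Psi_k$ by at least $\mu/800$ and moves the position by at most $r_k/2$.

*Proof.* Balancing takes place with $\xi=0$. By Lemma 3.2(i), it keeps the position and raises $\Theta$ by at least $1/32$. Recentring is the case $t=0$, $\zeta=\xi$ of Lemma 3.2(ii). It keeps the position and raises $\Theta$ by at least $16\|\xi\|^2=1/16$.

Consider an extension, and put $g=\nabla q_k(x)$. The frame is balanced and $\xi$ minimizes $\Psi_k$ on $\mathcal Z$, so

$$\langle g,V\zeta\rangle=\mu\langle c-64\xi,\zeta\rangle\quad\text{for all }\zeta\in\mathcal Z.\tag{3.4}$$

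Both $\|c\|$ and $\|\sum_i\lambda_ip_i\|$ are at most $\nu+\omega\leqslant\nu+1$. By (2.6), it follows that $t\|y\|\leqslant h$ and $t(\sqrt\nu+\|p\|)\leqslant h$. Moreover,

$$Xy=\begin{pmatrix}u\\1\end{pmatrix}-\sum_i\lambda_ia_i\tag{3.5}$$

has last entry zero, so $y\in\mathcal Z$. Lemma 3.2(ii) thus applies with $\zeta=\xi-ty$ and $\beta\leqslant4\|\xi\|+5h<1/2$, and it yields

$$\Theta^+-\Theta\geqslant-t\langle c,y\rangle+t(\|p\|-\nu)-(4\|\xi\|+5h)^2+32\|\xi\|^2.\tag{3.6}$$

The position moves by $d=t(u-\bar x-Vy)$. The first $n$ rows of (3.5) show that

$$d=t\sum_i\lambda_i(1+\langle z_i,y\rangle)o_i,$$

so $\|d\|\leqslant2h\tau_k\leqslant r_k/2$. By (2.3), the second-order term in $q_k(x+d)-q_k(x)$ is then at most $2h^2\mu$.

For the first-order term, write $d=t(u-x)+tV(\xi-y)$. Lemma 3.1 and (3.4) give

$$\frac{\langle g,d\rangle}{\mu}\leqslant-3\nu t+t\langle c-64\xi,\xi-y\rangle\leqslant-(2\nu+1)t-t\langle c,y\rangle+64h\|\xi\|,$$

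where we used $\langle c,\xi\rangle\leqslant(\nu+1)/16\leqslant\nu-1$. When (3.6) is subtracted, the terms $t\langle c,y\rangle$ cancel, and we obtain

$$\frac{\Psi_k^+-\Psi_k}{\mu}\leqslant-t(\|p\|+\nu+1)+104h\|\xi\|-16\|\xi\|^2+27h^2\leqslant-h+196h^2\leqslant-\frac1{800}.\qquad\square$$

Let $\Theta_k$ be the credit at the start of iteration $k$. On successful iterations, the decrease in the potential carries over to the objective.

LEMMA 3.4 Suppose that AS1, AS2 and AS4 hold. Then iteration $k$ reaches Step 1.2 at most $\lceil800\nu r_k\rceil$ times, and $\|s_k\|\leqslant\frac32r_k$. If the iteration is successful, then

$$[f(x_k)-\mu\Theta_k]-[f(x_{k+1})-\mu\Theta_{k+1}]\geqslant\frac{\epsilon r_k}{24}+\frac{\mu j_k}{1600}.\tag{3.7}$$

*Proof.* The first claim follows from the test in Step 1.1. Operations are applied only when $\|x-x_k\|<r_k$, so the second follows from Lemma 3.3. Consequently

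$$q_k(x_k^+)-m_k(x_k^+)\geqslant\tfrac12\sigma_kr_k\|s_k\|^2.$$

Step 1.3 never increases $\Psi_k$. By Lemma 3.3 and the acceptance test, the left-hand side of (3.7) is therefore at least

$$\frac{\mu j_k}{800}+\frac12\sigma_kr_k\|s_k\|^2.$$

Step 2 is reached only if $j_k\geqslant800\nu r_k$ or $\|s_k\|\geqslant r_k$. In either case this sum is at least $\epsilon r_k/12$, by (2.3). It is also at least $\mu j_k/800$, and averaging the two bounds gives (3.7). □

It remains to check the output and to limit the number of restarts.

LEMMA 3.5 Suppose that AS1, AS2 and AS4–AS6 hold. Any point returned by FARC satisfies $\chi\leqslant\epsilon$. Step 4 is executed only if $\sigma_k<\frac32\kappa$, so that

$$\sigma_k\leqslant\sigma_{\max}\stackrel{\rm def}{=}\max[\sigma_0,6\kappa]\quad\text{for all }k.\tag{3.8}$$

*Proof.* The first claim follows from Lemma 3.1, the test in Step 3 and the inequality $|\chi(x;g)-\chi(x;g')|\leqslant\|g-g'\|$.

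Now let $\sigma_k\geqslant\frac32\kappa$. Taylor's theorem, AS5 and AS6 give

$$f(x_k^+)-m_k(x_k^+)\leqslant\left(\tfrac12\kappa-\tfrac13\sigma_k\right)\|s_k\|^3\leqslant0,$$

so the test in Step 2 cannot fail. If Step 3 is reached, then $\|s_k\|<r_k$, and the same assumptions give

$$\|\nabla f(x_k^+)-\nabla q_k(x_k^+)\|\leqslant\kappa\|s_k\|^2+2\sigma_kr_k\|s_k\|\leqslant3\sigma_kr_k^2=\tfrac12\epsilon.$$

Hence that test cannot fail either. □

## 4. Worst-case evaluation and projection complexity

### 4.1 *An $O(n\epsilon^{-1})$ bound on the number of projections*

A *phase* is a maximal run of iterations with the same value of $\sigma_k$. It begins with an initial state, and all its iterations except the last are successful. By (3.8), the number of phases is at most

$$J\stackrel{\rm def}{=}1+\lfloor\log_4(\sigma_{\max}/\sigma_0)\rfloor.$$

The credit grows only logarithmically with the distance travelled. This lets us eliminate it from (3.7) without assuming that the iterates are bounded.

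LEMMA 4.1 Suppose that AS1, AS2 and AS4 hold, that a phase begins at iteration $l$, and that its first $S\geqslant0$ iterations are successful. Then

$$\frac{\epsilon r_lS}{48}+\frac{\mu}{1600}\sum_{k=l}^{l+S-1}j_k\leqslant f(x_l)-f(x_{l+S})+\frac{\epsilon}{12}\log\frac{6\nu}{\tau_l}.\tag{4.1}$$

*Proof.* By Lemmas 3.1 and 3.4, and since $\tau_l\leqslant1$, every atom present at the start of iteration $l+S$ satisfies

$$\|v_i+o_i-x_l\|\leqslant R\stackrel{\rm def}{=}1+\tfrac32r_lS.$$

In any frame on these points, subtracting multiples of the last row of $X$ from the other rows replaces $v_i+o_i$ by $v_i+o_i-x_l$. The first $n$ rows then have norm at most $R$, and the last has norm at most one. Hadamard's inequality gives $\Phi\leqslant n\log R$.

The credit of a state equals $\Phi$ if $\xi=0$. Otherwise, by (3.1), it is at most the value of $\Phi$ after recentring. Hence $\Theta_{l+S}\leqslant n\log R$. Since $\Theta_l=n\log\tau_l-\nu\log\nu$ and $\log(R/6)\leqslant R/6-1\leqslant r_lS/4$, we find that

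$$\mu(\Theta_{l+S}-\Theta_l)\leqslant\frac{\epsilon}{12}\log\frac{\nu R}{\tau_l}\leqslant\frac{\epsilon}{12}\log\frac{6\nu}{\tau_l}+\frac{\epsilon r_lS}{48}.$$

Summing (3.7) over the $S$ iterations completes the proof. □

We are ready for the main result. In it, arithmetic operations include comparisons and square roots of real numbers, and they exclude the work done inside evaluations and projections.

THEOREM 4.2 Suppose that AS1–AS6 hold and $\epsilon\in(0,1]$. Let $\tau_{\min}$ be the value of $\tau_k$ in (2.3) for $\sigma_k=\sigma_{\max}$, and let

$$\Delta_\epsilon\stackrel{\rm def}{=}f(x_0)-f_{\rm low}+\frac{J\epsilon}{12}\log\frac{6(n+1)}{\tau_{\min}}.$$

Then FARC returns a point $x\in\mathcal F$ with $\chi(x)\leqslant\epsilon$ after at most

$$K_\epsilon\stackrel{\rm def}{=}118\sqrt{\sigma_{\max}}\,\Delta_\epsilon\,\epsilon^{-3/2}+J\tag{4.2}$$

iterations. It evaluates each of $f$, $\nabla f$ and $B_k$ at most $K_\epsilon+1$ times, always at feasible points. It uses at most

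$$P_\epsilon\stackrel{\rm def}{=}19200\,(n+1)\,\Delta_\epsilon\,\epsilon^{-1}+1600(n+1)r_0+J\tag{4.3}$$

projections and $O(n^3K_\epsilon+n^4P_\epsilon)$ arithmetic operations.

*Proof.* Lemma 4.1 and AS3 show that every phase is finite. There are at most $J$ phases, so the algorithm terminates, and its output is correct by Lemma 3.5.

Let $\mathcal S$ be the set of successful iterations. A restart does not change the iterate, and $\tau_k\geqslant\tau_{\min}$ for all $k$. Summing (4.1) over the phases therefore gives

$$\sum_{k\in\mathcal S}\left(\frac{\epsilon r_k}{48}+\frac{\mu j_k}{1600}\right)\leqslant\Delta_\epsilon.\tag{4.4}$$

Since $r_k\geqslant\sqrt{\epsilon/(6\sigma_{\max})}$ and $48\sqrt6<118$, this proves (4.2). Evaluations are needed only at $x_0$ and at one trial point per iteration.

Next we count the passes through Step 1 that end in an operation or in a certifying probe. By (4.4), the successful iterations contain at most $1600\Delta_\epsilon/\mu=19200\nu\Delta_\epsilon/\epsilon$ such passes. By Lemma 3.4, the last iteration $k$ of a phase contains at most $800\nu r_k+1$, and $r_k$ is halved from one phase to the next. The total is thus at most $P_\epsilon$. Each of these passes uses at most one projection, and no other pass uses any.

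Finally, a frame has $O(n^2)$ atoms. Its associated quantities, other than $\Phi$, which is never computed, therefore cost $O(n^4)$. Step 1.3 costs $O(n^3)$. Indeed, symmetric Gaussian elimination on the reduced Hessian either has positive pivots and gives the minimizer, or meets a nonpositive pivot and gives a direction of nonpositive curvature; the step length then solves a scalar quadratic equation. Step 1.3 is executed at most $K_\epsilon+P_\epsilon$ times. A Carathéodory reduction takes $O(n^2)$ pivots on an $O(n^2)\times O(n^2)$ tableau, hence $O(n^6)$ operations, and it occurs at most once per $\nu(\nu+1)$ extensions. Adding these costs gives the last claim. □

For fixed $f(x_0)-f_{\rm low}$, $\sigma_0$, $\kappa$ and $\kappa_{\rm B}$, we have $\Delta_\epsilon=O(1+\epsilon\log n)$. When $\epsilon\log n\leqslant1$, the theorem therefore gives

$$O(\epsilon^{-3/2})\text{ evaluations},\qquad O(n\epsilon^{-1})\text{ projections},\qquad O(n^3\epsilon^{-3/2}+n^5\epsilon^{-1})\text{ operations},$$

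with constants that depend neither on $n$ nor on $\mathcal F$. The smoothness constants affect (4.3) only through logarithms in a lower-order term.

If $\mathcal F$ is bounded, the probe may instead take $u\in\operatorname{argmin}_{v\in\mathcal F}\langle g,v\rangle$ and certify when $\langle g,x-u\rangle\leqslant\epsilon/4$. Lemma 3.1 then holds except for the bound $\|u-x\|\leqslant1$, which was used only to define $R$. Taking $R=1+\operatorname{diam}\mathcal F$ shows that Theorem 4.2 holds with linear minimizations in place of projections, once the argument of the logarithm in $\Delta_\epsilon$ is multiplied by $R$. For comparison, the standard bound for the Frank–Wolfe method is $O(\epsilon^{-2})$ linear minimizations (Lacoste-Julien, 2016).

### 4.2 *A lower bound on the number of projections*

We now show that roughly $\epsilon^{-1}$ projections may be needed already in logarithmic dimension. As in Hirsch *et al.* (1989) and Vavasis (1993), the objective has a hidden valley, and descent outside the valley leads back to its entrance. We interrupt the valley by gates whose locations are stored in the feasible set. The notation of this subsection is independent of that used for frames.

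4.2.1 *A family of problems.* Let $n\geqslant4$, let $\ell=\lfloor n/2\rfloor-1$ and let $N\geqslant1/\epsilon$ be an integer. Put

$$\rho=4N^{2/\ell},\quad L=\lceil4\rho\rceil,\quad\alpha=5\rho\epsilon,\quad T=\left\lfloor\frac1{5L\alpha}\right\rfloor,\quad I=5LT,\quad t_j=5(j-1)L.$$

We suppose that $T\geqslant2$. Then $\alpha I\leqslant1$, $\alpha<1/100$ and $I\leqslant N/20$.

The ball of radius $\rho$ about the origin of $\Re^\ell$ contains a set $\mathcal C$ of $N^2$ points with mutual distances exceeding $4$. This is because the balls of radius $4$ around a maximal such set cover it, and $(\rho/4)^\ell=N^2$. A problem is specified by *keys* $b_1,\ldots,b_T\in\mathcal C$ and *addresses* $c_1,\ldots,c_T\in\mathcal C$, and we set $c_0=0$.

The variables are $x=(t,h,y,z)\in\Re\times\Re\times\Re^\ell\times\Re^\ell$, with one further free and unused variable if $n$ is odd. Let $y_0=0$ and $y_i=b_j$ for $t_j<i\leqslant t_{j+1}$, and define

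$$\mathcal F=\operatorname{conv}\{(i,\alpha i^2,y_i):i=0,\ldots,I\}\times\Re^\ell,\qquad x_0=0.\tag{4.5}$$

Fix a smooth function $\theta$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$, with $0\leqslant\theta'\leqslant2$ everywhere and $\theta'\geqslant1$ wherever $\theta\in[\frac14,\frac34]$. Put

$$\phi(v)=1-\theta\left(\frac{4\|v\|^2-1}{3}\right),\qquad\psi_j(t)=\theta(t-t_j-L)\,\theta(t_j+4L-t),$$

$$c(t)=\sum_{j=1}^T\theta\left(\frac{t-t_j-2L}{L}\right)(c_j-c_{j-1}).$$

Thus $\phi(v)=1$ for $\|v\|\leqslant\frac12$, $\phi(v)=0$ for $\|v\|\geqslant1$, and $\|c'(t)\|\leqslant1$. The function $\psi_j$ vanishes outside $G_j=[t_j+L,t_j+4L]$. It equals one on a neighbourhood of $[t_j+2L,t_j+3L]$, the interval on which $c(t)$ travels from $c_{j-1}$ to $c_j$. The objective is

$$\begin{aligned}f(x)&=h-\alpha t^2+\alpha\sqrt{1+\|z\|^2}+8\alpha t-(1+16\alpha t)\,w(x),\\ w(x)&=\phi(z-c(t))\Big[1-\sum_{j=1}^T\psi_j(t)\big(1-\phi(y-b_j)\big)\Big].\end{aligned}\tag{4.6}$$

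The intervals $G_j$ are disjoint, so $0\leqslant w\leqslant1$. On $\mathcal F$ we have $h\geqslant\alpha t^2$ and $0\leqslant\alpha t\leqslant1$. It follows that $f(x_0)-\inf_{\mathcal F}f\leqslant8$, and that the second and third derivatives of $f$ are bounded on $\mathcal F$ by an absolute constant. With $B_k=H(x_k)$, AS1–AS6 therefore hold with absolute constants.

LEMMA 4.3 For the problem (4.5)–(4.6), every $x\in\mathcal F$ with $\chi(x)\leqslant\epsilon$ satisfies $t>I-1$ and $\|z-c_T\|<1$.

*Proof.* Write $(t,h,y)$ as the mean of $(i,\alpha i^2,y_i)$ for a random index $i$ of variance $v$, so that $h=\alpha(t^2+v)$. If $x+d\in\mathcal F$, then $\chi(x)\geqslant-\langle\nabla f(x),d\rangle/\max[1,\|d\|]$. Also $\chi(x)\geqslant\|\nabla_zf(x)\|$. We show that $\chi(x)\geqslant\alpha/(4\rho)>\epsilon$ in each of four cases.

(a) Suppose that $t\in G_j$ and $\|y-b_j\|\geqslant\frac12$ for some $j$. Then $i\notin(t_j,t_{j+1}]$ with probability at least $1/(4\rho)$, and so $v\geqslant L^2/(4\rho)\geqslant1$. The distribution on $\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$ has variance $v'\leqslant\frac14$, and it gives the feasible step

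$$d=(0,\ \alpha(v'-v),\ b_j-y,\ 0).$$

Since $w$ is nondecreasing along $d$, we have $\langle\nabla f(x),d\rangle\leqslant-\frac34\alpha v$, while $\|d\|\leqslant3\rho v$.

If (a) does not apply, then $w=\phi(z-c(t))$ near $x$. We assume this in the remaining cases.

(b) If $\frac14\leqslant w\leqslant\frac34$, then $\|\nabla_zw\|\geqslant\frac43$, and so $\|\nabla_zf\|\geqslant\frac43-\alpha>1$.

(c) If $w<\frac14$ and $t<1$, then $c(t)=0$ and $\|z\|>\frac12$. Both terms of $\nabla_zf$ are nonnegative multiples of $z$, so $\|\nabla_zf\|\geqslant\alpha/\sqrt5$.

(d) If $w<\frac14$ and $t\geqslant1$, take $i=\lfloor t\rfloor-1$. If $w>\frac34$ and $t\leqslant I-1$, take $i=\lceil t\rceil+1$. In both situations $\delta=i-t$ satisfies $1\leqslant|\delta|\leqslant2$, and

$$d=(\delta,\ \alpha i^2-h,\ y_i-y,\ \delta c'(t))$$

is a feasible step along which the derivative of $w$ vanishes. Therefore

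$$\langle\nabla f(x),d\rangle\leqslant\alpha(\delta^2-v)+\alpha|\delta|+8\alpha(1-2w)\delta\leqslant\alpha(\delta^2-3|\delta|-v)\leqslant-\alpha(1+v),$$

while $\|d\|\leqslant8+2\rho+\alpha v\leqslant4\rho(1+v)$.

The only possibility left is $w>\frac34$ and $t>I-1$. There $c(t)=c_T$, and the conclusion follows. □

4.2.2 *Counting the projections.* An evaluation may now be made anywhere in $\Re^n$, and it returns $f$ and all its derivatives. The output counts as an evaluation point. The second half of the next proof is a compression argument in the manner of Gennaro & Trevisan (2000).

THEOREM 4.4 Let $n\geqslant4$, $\ell=\lfloor n/2\rfloor-1$ and $\epsilon\in(0,1]$, and let $N\geqslant1/\epsilon$ be an integer. Consider a possibly randomized algorithm that accesses (2.1) only through at most $N$ evaluations and at most $P$ projections. Suppose that, on every problem (4.5)–(4.6), it returns $x\in\mathcal F$ with $\chi(x)\leqslant\epsilon$ with probability at least $\frac12$. Then

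$$P\geqslant\frac1{3n}\left(\frac{1}{2000\,N^{4/\ell}\,\epsilon}-2\right).\tag{4.7}$$

*Proof.* Since $5L\alpha\leqslant125\rho^2\epsilon=2000N^{4/\ell}\epsilon$, it suffices to prove that $3nP\geqslant T-1$, and we may assume $T\geqslant2$. Draw all keys and addresses independently and uniformly from $\mathcal C$. By averaging, we may fix the random choices of the algorithm so that it solves at least half of the problems. We say that an evaluation *opens gate $j$* if $t\in G_j$ and $\|y-b_j\|\leqslant1$.

We first show that the algorithm rarely succeeds without opening gate $j$. Fix the keys and $c_1,\ldots,c_{j-1}$. Consider an auxiliary run in which evaluations with $t\geqslant t_j+2L$ are answered as if $w$ were identically zero, and all other calls are answered correctly. This run, stopped if it becomes undefined or exceeds the budgets, is independent of $c_j,\ldots,c_T$.

For $t\geqslant t_j+3L$, the point $c(t)$ is a convex combination of at most two of these addresses, and one coefficient is at least $\frac12$. By the separation of $\mathcal C$, a given evaluation point with such a $t$ satisfies $\|z-c(t)\|\leqslant1$ with probability at most $N^{-2}$. So, with probability at least $1-1/N$, the auxiliary run contains no such point.

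Suppose that this is so and that the true run never opens gate $j$. By induction on the calls, the two runs coincide, because $w$ vanishes near each of their evaluation points with $t\geqslant t_j+2L$. The output is then wrong by Lemma 4.3. Success without opening gate $j$ thus has probability at most $1/N$.

It follows that all gates are opened with probability at least $\frac12-T/N\geqslant\frac14$. We may therefore fix the addresses so that all gates are opened for at least $N^{2T}/4$ choices of keys. For each such choice, record

* for every gate, the number of the first evaluation that opens it;
* for every projection, $n$ of the points $(i,\alpha i^2,y_i)$, with repetitions allowed, whose convex hull contains the $(t,h,y)$-part of the answer.

The latter points exist by Carathéodory's theorem, since $\ell+3\leqslant n$. Each of them has at most $IN^2+1\leqslant N^3$ possible values. After padding to $P$ projections, there are at most $N^{T+3nP}$ records.

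The record determines the keys, because it allows the run to be replayed. A projection onto $\mathcal F$ is reproduced by projecting onto the hull of the recorded points. Until gate $j$ is opened, the term $\psi_j(t)\phi(y-b_j)$ vanishes near every evaluation point, so $b_j$ is not needed. When the gate is first opened, $b_j$ is identified as the only point of $\mathcal C$ within distance one of $y$. Hence $N^{2T}/4\leqslant N^{T+3nP}$, and $N\geqslant4$ gives $3nP\geqslant T-1$. □

Suppose that the evaluation budget $N$ is polynomial in $n$ and $1/\epsilon$, and take $n$ of order $\log(1/\epsilon)$. Then $N^{4/\ell}$ is bounded, and (4.7) gives

$$P=\Omega\big(\epsilon^{-1}/\log(1/\epsilon)\big)\quad\text{as }\epsilon\to0.$$

On the same problems FARC uses $O(\epsilon^{-1}\log(1/\epsilon))$ projections. In particular, no such method has a projection bound $\mathrm{poly}(n)\,\epsilon^{-a}$ with $a<1$. For fixed $n$ with $\ell>6$ and a budget of $O(\epsilon^{-3/2})$ evaluations, the best possible exponent lies between $1-6/\ell$ and $1$.

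## 5. Conclusions and perspectives

Under AS1–AS6, and for $\epsilon\log n\leqslant1$, the $O(\epsilon^{-3/2})$ evaluation bound of Cartis *et al.* (2012) can be attained on any nonempty closed convex set with $O(n\epsilon^{-1})$ projections and without solving a hard subproblem. For fixed $n$, the order $\epsilon^{-3/2}$ then covers evaluations, projections and arithmetic together. Among methods with polynomially many evaluations and projection bounds polynomial in $n$, the exponent of $\epsilon$ in the projection count is optimal.

Several questions remain. We have not shown that the factor $n$ in (4.3) is sharp. The results concern the measure $\chi$, and they do not improve the bounds of Hamaguchi *et al.* (2026) for the normal-cone residual. The operation count is in real arithmetic, so neither bit complexity nor numerical stability is addressed. Finally, the constants are large and the regularization parameter is never decreased, and both points would need attention in a practical implementation.
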